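# Sharp Power Bounds on the Number of Subsequences of Strings with Given Run Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D_t(U)$ be the set of subsequences left by $t$ deletions from a string $U$ of length $n$. Its size is at most the number $|\mathcal P_t(U)|$ of deletion patterns, which depends only on the run lengths of $U$. We determine, in the exponent, how much smaller it can be. Over any alphabet and for $t\le\delta n$, we prove that $|D_t(U)|\ge|\mathcal P_t(U)|^{\theta(\delta)}$ up to a factor logarithmic in $|\mathcal P_t(U)|$. Here $\theta(\delta)=\min\{\log_2\varphi,(1-\delta)/H(\delta)\}$, $\varphi$ is the golden ratio and $H$ is the binary entropy. For every $t$, and up to the same factor, we prove that $|D_t(U)|\ge\min\{2^{n-t},|\mathcal P_t(U)|^{2/(5\log_2\varphi)}\}$. We also show that the deletion ball of a $q$-ary string has size at most the $(\log_2q)$-th power of that of the binary string with the same sequence of run lengths. Each of these exponents is optimal.

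## I. Introduction

Let $U$ be a string of length $n$ over $\Sigma_q=\{0,\dots,q-1\}$. The *deletion ball* $D_t(U)$ consists of the distinct subsequences of $U$ of length $n-t$. A *run* of $U$ is a maximal block of equal symbols. We write $U=S(x_1,\dots,x_r;a_1,\dots,a_r)$ if $U$ has $r$ runs and the $i$-th run consists of $x_i$ copies of $a_i$. Estimates of $|D_t(U)|$ in terms of runs are a basic tool for deletion codes and sequence reconstruction; see [11] for a recent use.

The first such estimate is due to Levenshtein [1]:
$$\binom{r-t+1}{t}\le|D_t(U)|\le\binom{r+t-1}{t}.\tag{1}$$
Calabi and Hartnett [2] found the largest ball for given $n$ and $q$. Hirschberg and Regnier [3] evaluated its size and raised the lower bound in (1) to $\sum_{i\le t}\binom{r-t}{i}$. Exact formulas for $t\le5$ were obtained by Mercier, Khabbazian and Bhargava [4]. Liron and Langberg [5] proved that the binary string with $r$ runs and the smallest ball is the *unbalanced string* $A_{r,n}$, whose run lengths are $1,\dots,1,n-r+1$. They also proved that equal run lengths give the largest ball when $r\mid n$.

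Li, Wang and Fu [6] extended both results to $q$-ary strings. They introduced two operations that change the symbols of $U$ and keep its run lengths. The *reduction* $U^d$ alternates between two symbols, and the *cyclic string* $U^c$ cycles through all $q$ symbols. Their results give the chain
$$|D_t(A_{r,n})|\le|D_t(U^d)|\le|D_t(U)|\le|D_t(U^c)|\le|\mathcal P_t(U)|.\tag{2}$$
Here $\mathcal P_t(U)$ is the set of *deletion patterns* [4]–[6], that is, of integer vectors $(y_1,\dots,y_r)$ with $0\le y_i\le x_i$ and $\sum y_i=t$.

To our knowledge, the left end of (2) is the best general lower bound known. It is at most $2\varphi^{r-1}$ however long the runs are, where $\varphi=(1+\sqrt5)/2$. The other four terms all see the individual run lengths. This paper asks how far apart those four terms can be. Equivalently, how much can a bound that knows all the run lengths say about $|D_t(U)|$?

### A. Our main contributions

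All logarithms are binary unless written $\ln$, and $H$ is the binary entropy. Put
$$\tau=\log\varphi\approx0.6942,\qquad \tau^*=\frac{2}{5\tau}\approx0.5762,\qquad \theta(\delta)=\min\Big\{\tau,\frac{1-\delta}{H(\delta)}\Big\},$$
and let $\Lambda=\min\{36r,\ 720\log(2|\mathcal P_t(U)|)\}$.

Our first main result, Theorem 15, holds over every alphabet. For $0<\delta<1$ and $1\le t\le\delta n$,
$$|\mathcal P_t(U)|^{\theta(\delta)}/\Lambda\ \le\ |D_t(U)|\ \le\ |\mathcal P_t(U)|.$$
The exponent is optimal for every $\delta$ (Theorem 18). It equals $\tau$ up to the threshold $\delta_0\approx0.3509$ and decreases afterwards. At $\delta_0$ the extremal example changes from the unbalanced string to the alternating string. Thus, for $t\le0.35n$, changing the symbols, enlarging the alphabet and reordering the runs can together raise the ball size to at most the power $1/\tau+o(1)\approx1.44$.

The exponent $\theta(\delta)$ tends to $0$ as $\delta\to1$. Our second main result, Theorem 16, shows that the only cause of this decay is that a binary ball has at most $2^{n-t}$ elements. For all $1\le t<n$,
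$$|D_t(U)|\ \ge\ \min\{2^{n-t},\ |\mathcal P_t(U)|^{\tau^*}\}/\Lambda .$$
The exponent $\tau^*$ is also optimal (Theorem 19). Its extremal strings form a third family, in which single symbols alternate with long runs.

Both results come from an explicit lower bound with one factor per run (Theorem 9). That bound is never below $|D_t(A_{r,n})|$ by more than a polynomial factor. For strings with long runs we gain a factor exponential in $r$ (Example 1).

We also prove two inequalities with no loss factor. If words with *at most* $t$ deletions are counted, the exponent $\tau$ is valid at every radius (Theorem 17). For $q$-ary strings, $|D_t(U)|\le|D_t(U^d)|^{\log q}$ at every radius, and equality occurs (Theorem 20).

The main outside ingredients are the reduction lemma of [6] and Chase's log-concavity theorem [7], [8]. Our recursion (5) is an unequal-length analogue of the recursion for balanced strings in [5]. The inductions for Theorems 17 and 20 reduce a counting inequality to a two-variable power inequality, a familiar method used for instance by Kane and Tao [9].

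### B. Organization of this Paper

Section II fixes notation and states the earlier results that we use. Section III proves the product bound, and Section IV compares it with the number of deletion patterns. Section V constructs the extremal strings. Section VI treats a fixed alphabet, and Section VII lists what remains open.

## II. Definitions and Preliminaries

Throughout, $U=S(x_1,\dots,x_r;a_1,\dots,a_r)$ has length $n$, and $m=n-t$. We write $U'$ for $U$ without its first symbol. The sets $D_t(U)$ and $\mathcal P_t(U)$ are empty if $t<0$ or $t>n$. For $w>0$ put
$$[x]_w=1+w+\dots+w^{x-1},\qquad F_U(w)=\sum_{t=0}^n|D_t(U)|\,w^t .$$

A pattern $(y_1,\dots,y_r)$ produces the subsequence in which the $i$-th run has lost $y_i$ symbols. Hence $|D_t(U)|\le|\mathcal P_t(U)|\le\binom nt$. The first inequality is an equality when $a_1,\dots,a_r$ are distinct, so it is the best upper bound in terms of run lengths that holds over all alphabets. We have
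$$\sum_t|\mathcal P_t(U)|\,w^t=\prod_{i=1}^r[x_i+1]_w=:\Pi(w).$$
As a product of symmetric unimodal polynomials with nonnegative coefficients, $\Pi$ is symmetric and unimodal.

We use three known results.

**Lemma 1** (First-Symbol Decomposition [3])**.** *The words of $D_t(U)$ that begin with a symbol $a$ are the words $aY$, where $Y$ is a subsequence of length $n-t-1$ of the part of $U$ after the first $a$. In particular, if $U=a^xV$ and $V$ begins with $b\ne a$, then $|D_t(U)|\ge|D_t(U')|+|D_{t-x}(V')|$. Equality holds if $U$ is binary and $t<n$.*

**Lemma 2** (Reduction [6, Lemma 7])**.** *Let $U^d$ be the binary string that begins with $0$ and has run lengths $x_1,\dots,x_r$. Then $|D_t(U^d)|\le|D_t(U)|$ for all $t$.*

**Lemma 3** (Log-Concavity [7]; see [8] for a short proof)**.** *For every string $U$ and $0<t<n$, we have $|D_t(U)|^2\ge|D_{t-1}(U)|\,|D_{t+1}(U)|$.*

The golden ratio enters through the inequality
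$$(A+B)^\tau\le A^\tau+B^\tau/\varphi\qquad(0\le B\le A).\tag{3}$$
It holds because $(s+1)^\tau-s^\tau$ decreases in $s=A/B$ and equals $\varphi-1=1/\varphi$ at $s=1$.

The derivative of $H(\delta)/(1-\delta)$ is $\log(1/\delta)/(1-\delta)^2>0$. So there is a unique $\delta_0$ with $H(\delta_0)/(1-\delta_0)=1/\tau$. Since $H(0.35)/0.65<1.438<1/\tau$, we have $\delta_0>0.35$. Thus $\theta(\delta)=\tau$ for $\delta\le\delta_0$, and $\theta(\delta)=(1-\delta)/H(\delta)$ for $\delta\ge\delta_0$.

## III. Admissible patterns and a product lower bound

We parametrize $w\in(0,2]$ by $\alpha\in(0,1]$ and define a weight for a run of length $x$:
$$w=\alpha(1+\alpha),\qquad \kappa(x)=1+\alpha[x]_w .$$
With $z=1/w$ and $\beta=1/\alpha-1\ge0$, we have
$$\kappa(x)\ge\tfrac12[x+1]_w,\qquad \kappa(x)=w^x\big(1+\beta[x]_z\big).\tag{4}$$
The inequality follows from $\alpha\ge w/2$. For the identity, note that $w^{-x}\kappa(x)=z^x+\alpha z[x]_z$. Now substitute $z^x=1-(1-z)[x]_z$ and $(1+\alpha)z=1/\alpha$.

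### A. Admissible patterns

**Definition 4.** A pattern $(y_1,\dots,y_r)$ of any size is *admissible* if, for each $i\ge2$, $y_i=x_i$ implies $y_{i-1}=0$.

**Lemma 5** (Admissible Patterns Do Not Collide)**.** *Distinct admissible patterns produce distinct subsequences.*

*Proof.* Let $y$ and $\tilde y$ first differ at index $i$, with $y_i<\tilde y_i$. The first $i-1$ runs contribute the same prefix to both subsequences. After this prefix, $y$ produces at least $x_i-y_i$ copies of $a_i$.

Since $\tilde y_i>0$, the pattern $\tilde y$ does not empty run $i+1$, if that run exists. So $\tilde y$ produces exactly $x_i-\tilde y_i$ copies of $a_i$, followed by $a_{i+1}\neq a_i$ or by the end of the word. The two subsequences therefore differ. ∎

**Lemma 6** (Product Inequality)**.** *For every string $U$ and every $\alpha\in(0,1]$, we have $F_U(w)\ge\prod_{i=1}^r\kappa(x_i)$.*

*Proof.* Let $K_i$ be the sum of $w^{y_1+\dots+y_i}$ over the admissible patterns of the first $i$ runs, and put $K_0=K_{-1}=1$. Splitting according to whether $y_i<x_i$ or $y_i=x_i$ gives
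$$K_i=[x_i]_wK_{i-1}+w^{x_i}K_{i-2}\qquad(i\ge1).\tag{5}$$
In particular $K_i\ge K_{i-1}$ for $i\ge0$.

Put $N_i=K_i+\alpha K_{i-1}$ and $x=x_i$. Then
$$\begin{aligned}
N_i-\kappa(x)N_{i-1}&=(1-\alpha)([x]_w-1)K_{i-1}+\big(w^x-\alpha-\alpha^2[x]_w\big)K_{i-2}\\
&\ge\big((1-\alpha-\alpha^2)[x]_w-1+w^x\big)K_{i-2}=0,
\end{aligned}$$
because $1-\alpha-\alpha^2=1-w$. Hence $(1+\alpha)K_r\ge N_r\ge N_0\prod_i\kappa(x_i)$, where $N_0=1+\alpha$. Finally, $F_U(w)\ge K_r$ by Lemma 5. ∎

### B. Passing to a single radius

Fix one longest run of $U$ and denote its length by $x^*$. The symbols $\prod'$ and $\sum'$ range over the other $r-1$ runs. The next lemma uses the standard device of exponential tilting. Its second part trades the weight of the longest run for a loss that does not depend on $n$.

**Lemma 7.** *For every $U$ and $1\le t<n$ there is an $\alpha\in(0,1]$ such that*
$$|D_t(U)|\ge\frac{w^{-t}}{n+1}\prod_{i=1}^r\kappa(x_i)\tag{6}$$
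*and*
$$36r\,|D_t(U)|\ge\begin{cases}w^{-t}\prod'\big(1+\alpha[x_i]_w\big)&\text{if }w\le1,\\[2pt] w^{m}\prod'\big(1+\beta[x_i]_z\big)&\text{if }w>1.\end{cases}\tag{7}$$

*Proof.* By Lemma 2 we may assume that $U$ is binary. Write $d_s=|D_s(U)|$. Every word of $D_{t-1}(U)$ is a symbol followed by a word of $D_t(U)$. Hence $w:=d_{t-1}/d_t$ lies in $(0,2]$, and this defines $\alpha$.

By Lemma 3 the ratios $d_{s-1}/d_s$ are nondecreasing in $s$, so $d_sw^s$ is largest at $s=t$. Thus $d_tw^t\ge F_U(w)/(n+1)$, and Lemma 6 gives (6).

For (7), put $\zeta=\min\{w,1/w\}$ and $\ell=[x^*+1]_\zeta$. Let $e_j=d_j$ if $w\le1$, and $e_j=d_{n-j}$ otherwise. Put $G(\xi)=\sum_je_j\xi^j$. The symmetry of $\Pi$ gives $G(\xi)\le\Pi(\xi)$ for all $\xi>0$. Together with Lemma 6 and (4), it also gives $G(\zeta)\ge2^{-r}\Pi(\zeta)$.

Let $\varepsilon=1/(2\ell)$ and $\xi=(1+\varepsilon)\zeta$. For $x\le x^*$,
$$[x+1]_\xi-[x+1]_\zeta=(\xi-\zeta)\sum_{i+j\le x-1}\zeta^i\xi^j\le\varepsilon\ell\,[x+1]_\xi=\tfrac12[x+1]_\xi .$$
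Therefore $\Pi(\xi)\le2^r\Pi(\zeta)$, and so $G(\xi)\le4^rG(\zeta)$.

Let $Z$ be a random variable with $\Pr(Z=j)=e_j\zeta^j/G(\zeta)$. We have shown that $\mathbb E(1+\varepsilon)^Z\le4^r$. Jensen's inequality and $\log(1+\varepsilon)\ge\varepsilon$ give $\mathbb EZ\le4r\ell$. By Markov's inequality, $Z$ lies with probability at least $1/2$ in a set of at most $8r\ell+1\le9r\ell$ integers. The largest probability of a single value of $Z$ is $d_tw^t/F_U(w)$, so
$$d_tw^t\ge\frac{F_U(w)}{18r\ell}\ge\frac{\kappa(x^*)}{18r\ell}\,{\prod}'\kappa(x_i).$$
By (4), $\kappa(x^*)\ge\frac12\ell\max\{1,w\}^{x^*}$. This gives (7) for $w\le1$. For $w>1$, apply also the identity in (4) to each remaining factor. ∎

### C. Comparison with unbalanced strings

**Lemma 8.** *For all $n,r,t$ and $\alpha\in(0,1]$,*
$$|D_t(A_{r,n})|\le2\varphi^{r-1},\qquad F_{A_{r,n}}(w)\le2r\,\kappa(1)^{r-1}\kappa(n-r+1).$$

*Proof.* Let $f_j$ be the polynomial $F$ of the alternating binary string of length $j$. Then $f_0=1$ and $f_1=1+w$. By Lemma 1, $f_j=f_{j-1}+wf_{j-2}+w^j$ for $j\ge2$, where the last term counts the empty word.

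The numbers $f_j(1)+1$ satisfy the Fibonacci recursion with initial values $2,3$, so $f_j(1)\le2\varphi^j$. A word of $D_t(A_{r,n})$ is determined by the subsequence that it takes from the first $r-1$ symbols. This proves the first bound.

Let $\lambda=\kappa(1)=1+\alpha$. Since $\lambda^2=\lambda+w$ and $w\le\lambda$, induction gives $f_j(w)\le(j+1)\lambda^j$. The second bound now follows from $F_{A_{r,n}}(w)\le f_{r-1}(w)\,[n-r+2]_w$ and (4). ∎

**Theorem 9** (Product Lower Bound)**.** *For a string $U$ over any alphabet and $1\le t<n$, define*
$$L_t(U)=\inf_{0<\alpha\le1}\ w^{-t}\prod_{i=1}^r\big(1+\alpha[x_i]_w\big),\qquad w=\alpha(1+\alpha).$$
*Then $|D_t(U)|\ge L_t(U)/(n+1)$. Moreover, $L_t(U)\ge|D_t(A_{r,n})|/(2r)$.*

*Proof.* The first claim follows from (6).

The function $\log\kappa(x)$ is concave in $x$. For $w\le1$ this holds because $\kappa$ itself is concave, and for $w>1$ it follows from the identity in (4). Hence $\prod_i\kappa(x_i)\ge\kappa(1)^{r-1}\kappa(n-r+1)$. By Lemma 8, for every $\alpha$,
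$$|D_t(A_{r,n})|\le w^{-t}F_{A_{r,n}}(w)\le2r\,w^{-t}\prod_i\kappa(x_i).\qquad∎$$

## IV. Our lower bounds in terms of deletion patterns

We now compare (7) with an upper bound on $|\mathcal P_t(U)|$ of the same shape.

### A. Comparing single runs

Let $h_x(u,v)=\sum_{j=0}^xu^{x-j}v^j$, where $u,v\in(0,1]$. Give each kept symbol weight $u$ and each deleted symbol weight $v$. Every pattern in $\mathcal P_t(U)$ then has weight $u^mv^t$. It is determined by its entries outside the chosen longest run, and that run contributes a factor of at most $1$. Hence
$$|\mathcal P_t(U)|\,u^mv^t\le{\prod}'h_{x_i}(u,v).\tag{8}$$

The next lemma reduces the comparison of (7) and (8) to runs of length one.

**Lemma 10.** *Let $u,v\in(0,1]$ with $u+v\ge1$. Let $0<\theta\le1$ and $\zeta\ge\min\{u,v\}$. Then for all $x\ge1$,*
$$h_x(u,v)^\theta\le1+\big((u+v)^\theta-1\big)[x]_\zeta .$$

*Proof.* By symmetry assume $v\le u$. Put $\Delta_x=h_x-h_{x-1}$, so that $\Delta_1=u+v-1\ge0$. From $h_x=vh_{x-1}+u^x$ we get
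$$\Delta_{x+1}=v\Delta_x+u^x(u-1)\le v\Delta_x .$$
Thus $h_x\le1+\Delta_1[x]_\zeta$. By concavity, $(1+\Delta_1s)^\theta\le1+\big((1+\Delta_1)^\theta-1\big)s$ for $s\ge1$. Take $s=[x]_\zeta$. ∎

**Lemma 11** (The Case $w\le1$)**.** *If Lemma 7 gives $w\le1$, then $36r\,|D_t(U)|\ge|\mathcal P_t(U)|^\tau$.*

*Proof.* Take $u=1$ and $v=w^{1/\tau}\le w$. Since $w\le1$, we have $1+\alpha\le\varphi$, and so $\alpha\ge w/\varphi$. By (3), $(1+v)^\tau\le1+w/\varphi\le1+\alpha$. Lemma 10 now gives $h_x(1,v)^\tau\le1+\alpha[x]_w$. Raise (8) to the power $\tau$ and compare with (7). ∎

For $1\le w\le2$ we put $\sigma=\log w\in[0,1]$, so that $z=2^{-\sigma}$. Define
$$g(\sigma)=\log(1+\beta)=-\log\alpha .$$

**Lemma 12.** *For $0\le\sigma\le1$,*
$$g(\sigma)\ge\tfrac23(1-\sigma)\qquad\text{and}\qquad g(\sigma)\ge(1-\sigma)\big(\tau-\sigma/32\big).$$

*Proof.* We have $g(0)=\tau$ and $g(1)=0$. Differentiating $2^\sigma=\alpha(1+\alpha)$ gives
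$$g'(\sigma)=-\frac{1+\alpha}{1+2\alpha},\qquad g''(\sigma)=\frac{w\ln2}{(1+4w)^{3/2}} .$$
So $g$ is convex with $g'(1)=-2/3$, which proves the first bound.

The expression for $g''$ decreases for $w\ge1$, so $g''\le5^{-3/2}\ln2<1/16$. Therefore $g(\sigma)+\sigma(1-\sigma)/32$ is concave and lies above its chord $\tau(1-\sigma)$. ∎

**Lemma 13.** *Let $\delta_0\le\delta<1$, $\mu=1-\delta$ and $\theta=\mu/H(\delta)$. Then $(\mu^\sigma+\delta^\sigma)^\theta\le1+\beta$ for $0\le\sigma\le1$.*

*Proof.* Put $R(\sigma)=\log(\mu^\sigma+\delta^\sigma)$ and $H=H(\delta)$. Then $R(0)=1$, $R(1)=0$ and $R'(1)=-H$. Also
$$R''(\sigma)=p(1-p)\log^2(\mu/\delta)\ln2,\qquad p=\frac{\mu^\sigma}{\mu^\sigma+\delta^\sigma}.$$
Since $|p-1/2|$ is nondecreasing in $\sigma$, the function $R''$ is nonincreasing. Taylor's formula at $1$ gives
$$R(\sigma)-H(1-\sigma)=(1-\sigma)^2\int_0^1sR''\big(\sigma+s(1-\sigma)\big)\,ds\le(1-\sigma)^2\int_0^1sR''(s)\,ds .$$
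Setting $\sigma=0$ shows that the last integral equals $1-H$. Multiplying by $\theta$ and using $\theta H=\mu$, we obtain
$$\theta R(\sigma)\le(1-\sigma)\big(\mu\sigma+\theta(1-\sigma)\big).$$
Now $\theta\le\tau$ and $\mu<0.65<\tau-1/32$. So the right side is at most $(1-\sigma)(\tau-\sigma/32)$, which is at most $g(\sigma)$ by Lemma 12. ∎

The following lemma lets us replace the factor $36r$ by $\Lambda$.

**Lemma 14.** *For $1\le t<n$, at least one of the following holds:*
$$|D_t(U)|\ge2^m,\qquad|D_t(U)|\ge|\mathcal P_t(U)|^\tau,\qquad\Lambda=36r .$$

*Proof.* If $r\ge2m$, then $U^d$ contains an alternating subsequence of length $2m$. It therefore contains every binary word of length $m$, and Lemma 2 gives the first alternative.

If $\rho=r/t\ge20$, then (1) gives $|D_t(U)|\ge(\rho-1)^t$, while $|\mathcal P_t(U)|\le\binom{r+t-1}{t}\le(e(\rho+1))^t$. The inequality $\rho-1\ge(e(\rho+1))^{0.7}$ holds at $\rho=20$, where the right side is below $17$, and hence for all larger $\rho$. As $\tau<0.7$, the second alternative holds.

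Otherwise put $j=\min\{t,m,\lfloor r/2\rfloor\}$. Then $r\le20(j+1)$. By symmetry and unimodality,
$$|\mathcal P_t(U)|\ge|\mathcal P_j(U)|\ge\binom rj\ge2^j .$$
Hence $36r\le720\log(2|\mathcal P_t(U)|)$. ∎

### B. At most a fixed fraction of deletions

**Theorem 15.** *Let $0<\delta<1$. For every string $U$ over any alphabet and every $1\le t\le\delta n$,*
$$|D_t(U)|\ge|\mathcal P_t(U)|^{\theta(\delta)}/\Lambda .$$

*Proof.* We may assume $\delta\ge\delta_0$, since $\theta$ is constant on $(0,\delta_0]$. Put $\mu=1-\delta$ and $\theta=\theta(\delta)=\mu/H(\delta)$. From $t\le\delta m/\mu$ we get
$$m\log(1/\mu)+t\log(1/\delta)\le mH(\delta)/\mu,\qquad\text{that is,}\qquad(\mu^m\delta^t)^{-\theta}\le2^m.\tag{9}$$
Since $\binom nt\mu^m\delta^t\le1$, it follows that $|\mathcal P_t(U)|^\theta\le2^m$. By Lemma 14, it therefore suffices to prove $36r|D_t(U)|\ge|\mathcal P_t(U)|^\theta$.

Take $w$ from Lemma 7. If $w\le1$, use Lemma 11. If $w>1$, put $u=\mu^\sigma$ and $v=\delta^\sigma$. Then $u+v\ge1$ and $\min\{u,v\}\le2^{-\sigma}=z$. Lemmas 10 and 13 give $h_x(u,v)^\theta\le1+\beta[x]_z$. By (8), (9) and (7), in this order,
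$$|\mathcal P_t(U)|^\theta\le(\mu^m\delta^t)^{-\theta\sigma}{\prod}'\big(1+\beta[x_i]_z\big)\le w^m{\prod}'\big(1+\beta[x_i]_z\big)\le36r\,|D_t(U)| .\qquad∎$$

**Remark 1.** Suppose that $U$ and $V$ have the same multiset of run lengths, over any alphabets. They then have equally many deletion patterns. So for $1\le t\le\delta n$,
$$|D_t(V)|\le\big(\Lambda|D_t(U)|\big)^{1/\theta(\delta)}.$$

**Example 1.** Let all runs have length $k\ge3$, and let $t=\lfloor n/3\rfloor$. At least $(k/3)^r$ patterns have all entries at most $k/3$, and each has size at most $t$. By unimodality, $|\mathcal P_t(U)|\ge(k/3)^r/(n+1)$. Theorem 15 gives
$$|D_t(U)|\ge\frac{(k/3)^{\tau r}}{36r(n+1)} .$$
The lower bound of [5], [6] is at most $2\varphi^{r-1}$. For every fixed $k\ge7$, the gain is exponential in $r$.

### C. Arbitrary radius

**Theorem 16.** *For every string $U$ over any alphabet and every $1\le t<n$,*
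$$|D_t(U)|\ge\min\{2^{n-t},\ |\mathcal P_t(U)|^{\tau^*}\}/\Lambda .$$

*Proof.* Since $\tau^*<\tau$, Lemma 14 allows us to replace $\Lambda$ by $36r$. By Lemma 11 we may assume that Lemma 7 gives $w>1$. Put $\gamma=(2z)^{2/3}-1$. Then $\gamma\ge0$ and $1+\gamma\le2z$. Also $\gamma\le\beta$ by Lemma 12.

**Case 1: $\sigma\le2/5$.** Take $v=1$ and $u=z^{1/\tau^*}$. Then $1/\varphi\le u\le z$. We claim that
$$(1+u)^{\tau^*}\le2^{2/3}u^{2\tau^*/3}=1+\gamma .$$
At $u=1/\varphi$ both sides equal $2^{2/5}$. The claim follows because $(1+u)u^{-2/3}$ decreases on $(0,1]$.

Lemma 10 now gives $h_x(u,1)^{\tau^*}\le1+\beta[x]_z$. Since $u^{-m\tau^*}=w^m$, (8) and (7) yield $|\mathcal P_t(U)|^{\tau^*}\le36r|D_t(U)|$.

**Case 2: $\sigma>2/5$.** Write $c(x)=[x]_{1/2}=2-2^{1-x}$ and $M=\frac23\sum'c(x_i)$. Since $0\le c(x)-1\le1$,
$$(1+\gamma)^{c(x)}\le(1+\gamma)\big(1+\gamma(c(x)-1)\big)\le1+\gamma\big(1+2z(c(x)-1)\big)\le1+\beta[x]_z .$$
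The last step uses $2z\cdot2^{-j}\le z^j$ for $j\ge1$. As $\log(1+\gamma)=\frac23(1-\sigma)$, inequality (7) gives
$$\log\big(36r|D_t(U)|\big)\ge\sigma m+(1-\sigma)M\ge\min\Big\{m,\ \frac{2m+3M}{5}\Big\}.\tag{10}$$
Here we used that the middle expression is linear in $\sigma\in[2/5,1]$.

Next we show that $h_x(1/\varphi,1)\le\varphi^{c(x)}$. Since $h_x(1/\varphi,1)=\varphi^2(1-\varphi^{-x-1})$, this is the inequality
$$1-\varphi^{-x-1}\le\varphi^{-2^{1-x}} .$$
It is an equality for $x=1$. It passes from $x$ to $x+1$ because $1-s/\varphi\le\sqrt{1-s}$ for $0\le s\le1/\varphi$, as one checks by squaring.

Now (8) with $(u,v)=(1/\varphi,1)$ gives $\log|\mathcal P_t(U)|\le\tau(m+\frac32M)$. Equivalently, $\tau^*\log|\mathcal P_t(U)|\le(2m+3M)/5$. Together with (10), this completes the proof. ∎

### D. Counting all radii up to $t$

If the radii $0,\dots,t$ are counted together, both the threshold $\delta_0$ and the factor $\Lambda$ disappear.

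**Theorem 17.** *For every string $U$ over any alphabet and every $t$,*
$$\sum_{s\le t}|D_s(U)|\ge\Big(\sum_{s\le t}|\mathcal P_s(U)|\Big)^{\tau}.$$

*Proof.* Denote the two sums by $E_t(U)$ and $Q_t(U)$. We use induction on $n$. If $U$ has at most one run, then $E_t(U)=Q_t(U)$ is an integer and the claim is clear.

Otherwise write $U=a^xV$, where $a^x$ is the first run. Splitting the patterns according to whether this run is emptied gives
$$Q_t(U)=A+B,\qquad A=Q_t(U'),\qquad B=Q_{t-x}(V)\le A .$$
The same splitting applied to $V$ shows that $B\le2Q_{t-x}(V')$. By Lemma 1, the induction hypothesis and (3),
$$E_t(U)\ge E_t(U')+E_{t-x}(V')\ge A^\tau+(B/2)^\tau=A^\tau+B^\tau/\varphi\ge(A+B)^\tau .\qquad∎$$

## V. Extremal strings

**Theorem 18** (Optimality of $\theta(\delta)$)**.** *For every $0<\delta<1$ there is a sequence of binary strings $U$ and radii $t\le\delta n$ along which*
$$|\mathcal P_t(U)|\to\infty\qquad\text{and}\qquad\frac{\log|D_t(U)|}{\log|\mathcal P_t(U)|}\to\theta(\delta).$$

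*Proof.* By Theorem 15 it suffices to bound the ratio from above.

For $\delta\le\delta_0$, take $U=A_{r,n}$ with $t=r-1$ and $n\ge r/\delta$, and let $r\to\infty$. Every subset of the first $r-1$ runs can be deleted, and the last run absorbs the remaining deletions. Thus $|\mathcal P_t(U)|=2^{r-1}$. By Lemma 8,
$$|D_t(U)|\le2\varphi^{r-1}=2|\mathcal P_t(U)|^\tau .$$

For $\delta>\delta_0$, take the alternating string of length $n$ and $t=\lfloor\delta n\rfloor$. Then $|\mathcal P_t(U)|=\binom nt=2^{(H(\delta)+o(1))n}$, while $|D_t(U)|\le2^{n-t}$. ∎

**Remark 2.** Give the runs of these strings distinct symbols. The resulting strings have exactly $|\mathcal P_t(U)|$ subsequences of length $n-t$, so the exponent in Remark 1 is optimal as well. The exponent in Theorem 17 is also optimal: for the alternating string with $t=n$, the two sums are at most $2\varphi^n$ and exactly $2^n$.

**Theorem 19** (Optimality of $\tau^*$)**.** *For every $\theta>\tau^*$ there is a sequence of binary strings $U$ and radii $t$, with $r\to\infty$, along which*
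$$|D_t(U)|\le2^{-\Omega(r)}\min\{2^{n-t},\ |\mathcal P_t(U)|^\theta\}.$$

*Proof.* Choose $\eta>0$ with $2+\eta<2\theta/\tau^*$. For $s\to\infty$, let
$$m=\lceil(2+\eta)s\rceil,\qquad U=(0\,1^m)^s,\qquad t=n-m,$$
so that $r=2s$. Every subsequence has at most $s$ zeros. Hence
$$|D_t(U)|\le\sum_{j\le s}\binom mj\le2^{mH(1/(2+\eta))}=2^{m-\Omega(r)} .$$

To count patterns, keep $j=\lfloor s/\varphi^2\rfloor$ of the zeros and distribute $m-j\ge2s-j$ kept ones among the $s$ long runs. Using $3-\varphi^{-2}=\varphi^2$, we get
$$|\mathcal P_t(U)|\ge\binom sj\binom{3s-j-1}{s-1}=2^{\left((1+\varphi^2)H(\varphi^{-2})+o(1)\right)s}.$$
Since $1-\varphi^{-2}=\varphi^{-1}$, we have $H(\varphi^{-2})=(1+\varphi^{-2})\tau$. Also $(1+\varphi^2)(1+\varphi^{-2})=5$. The constant in the exponent is therefore $5\tau=2/\tau^*$. By the choice of $\eta$, $|\mathcal P_t(U)|^\theta\ge2^m$ for large $s$, so the minimum in the statement equals $2^m$. ∎

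## VI. Reversing the reduction operation

For a fixed alphabet, Lemma 2 has a converse that holds at every radius and loses no factor.

**Theorem 20.** *For every $q\ge2$, every $q$-ary string $U$ and every $t$,*
$$|D_t(U)|\le|D_t(U^d)|^{\log q}.$$
*Equality holds for the periodic string $01\cdots(q-1)01\cdots$ whenever $n\ge q(n-t)$.*

*Proof.* Let $N_m(U)$ be the number of subsequences of $U$ of length $m$, and put $p=\log q\ge1$. We prove $N_m(U)\le N_m(U^d)^p$ for all $q$-ary $U$ by induction on $m$. The claim is clear if $m=0$ or if $U$ has at most one run.

Otherwise write $U=a^xV$, where $a^x$ is the first run. Put $A=N_{m-1}((U')^d)$ and $B=N_{m-1}((V')^d)$. Up to exchanging $0$ and $1$, the strings $(U')^d$ and $(V')^d$ are the corresponding suffixes of $U^d$. So $A\ge B$, and Lemma 1 gives $N_m(U^d)=A+B$.

For any symbol of $U$ other than $a$, the part of $U$ after its first occurrence is a suffix of $V'$. By Lemma 1 and the induction hypothesis,
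$$N_m(U)\le N_{m-1}(U')+(q-1)N_{m-1}(V')\le A^p+(q-1)B^p\le(A+B)^p .$$
The last step holds because $(s+1)^p-s^p$ is nondecreasing in $s=A/B$ and equals $q-1$ at $s=1$. The case $B=0$ is trivial.

If $n\ge qm$, the periodic string contains all $q^m$ words of length $m$, and its reduction contains all $2^m$ binary words. ∎

Let $\Gamma_q(\delta)$ be the infimum of the exponents $p$ such that $|D_t(U)|=O(|D_t(U^d)|^p)$ over all $q$-ary strings with $t\le\delta n$. Let $\varphi_q$ be the positive root of $X^q=X^{q-1}+\dots+X+1$. This is the known growth rate of the largest total number of subsequences of a $q$-ary string [7], [10]. It satisfies $\varphi_q=2-O(2^{-q})$.

**Corollary 21.** *For $q\ge2$ and $0<\delta<1$,*
$$\frac{\log\varphi_q}{\log\varphi}\le\Gamma_q(\delta)\le\min\Big\{\log q,\ \frac1{\theta(\delta)}\Big\}.$$
*In particular, $\Gamma_q(\delta)=1/\tau-O(2^{-q})$ for $\delta\le\delta_0$. For $\delta\ge(q-1)/(q+1)$ we have $\Gamma_q(\delta)=\log q$.*

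*Proof.* The upper bounds follow from Theorem 20, and from Theorem 15 applied to $U^d$, since $\Lambda$ is at most logarithmic in $|\mathcal P_t(U)|$.

For the lower bound, let $U$ have cyclic run symbols and run lengths $1,\dots,1,L$, with $L\ge r/\delta$. Take $t=r-1$. By Lemma 8, $|D_t(U^d)|\le2\varphi^{r-1}$.

Given a composition of $r$ into parts of size at most $q$, keep exactly the runs indexed by its partial sums. Make the remaining deletions in the last run, which stays nonempty. Fewer than $q$ consecutive runs are skipped at each step, so the leftmost embedding of the resulting word in $U$ recovers the composition. There are $\Theta(\varphi_q^r)$ such compositions, and hence $|D_t(U)|=\Omega(\varphi_q^r)$.

For the last claim, take the periodic string with $m$ even and $t=(q-1)m/2$, so that $t/n=(q-1)/(q+1)$. Embed a uniformly random word of length $m$ greedily in the infinite periodic string. The numbers of symbols skipped at the $m$ steps are independent and uniform on $\{0,\dots,q-1\}$. By symmetry, their sum is at most $t$ with probability at least $1/2$. Thus $|D_t(U)|\ge q^m/2$, while $|D_t(U^d)|\le2^m$. ∎

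**Remark 3.** For $q=4$ and $\delta\le0.35$, Corollary 21 gives $1.363<\Gamma_4(\delta)<1.441$. So most of the gap allowed by Theorem 15 already occurs with four symbols.

## VII. Conclusion

We have determined the optimal power relating the size of a deletion ball to the number of deletion patterns. Up to a logarithmic factor, it is $\theta(\delta)$ when $t\le\delta n$. At arbitrary radius it is $2/(5\log\varphi)$, once the bound is capped at $2^{n-t}$. For $q$-ary strings at unrestricted radius, the reduction operation of [6] loses at most the power $\log q$, and this loss occurs.

Two questions remain open. We do not know whether the factor $\Lambda$ can be removed from Theorems 15 and 16. For fixed $q\ge3$ and $\delta<(q-1)/(q+1)$, we have bounded $\Gamma_q(\delta)$ but have not determined it.
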